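# Convergence and Oscillation of Watkins's Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether Watkins's Q(λ), the extension of Q-learning by eligibility traces, converges in finite Markov decision processes with discount factor $\gamma$. For general Robbins–Monro step sizes we find the threshold: the algorithm converges on every instance if $\gamma(1+\lambda)<1$, and it can oscillate forever if $\gamma(1+\lambda)>1$. We then show that failure does not require an adversarial update schedule. For every $\lambda\in(0,1]$, every $\varepsilon\in(0,1)$ and every $\gamma$ close enough to one, there is an instance on which the textbook algorithm, with $\varepsilon$-greedy exploration and a single step size sequence, fails to converge. Finally, we prove convergence for all $\lambda$ and $\gamma$ when the step size is common, the behaviour policy is fixed, and near-ties between actions are smoothed on a vanishing scale.

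## 1 Introduction

Q-learning finds the optimal action values of a finite Markov decision process (MDP) from sampled transitions. Its convergence theorem [15, 11, 4] lets the learner explore in any way, and update different state-action pairs at unrelated rates, provided every pair receives Robbins–Monro step sizes. To propagate information faster, Watkins [14] combined it with eligibility traces that decay with a parameter $\lambda$ and are cut after each exploratory action. The resulting algorithm, Q(λ), is standard [10]. Tree Backup [8] and Retrace [7] both reduce to it when their target policy is greedy.

Whether the convergence theorem extends to $\lambda>0$ is an old question [15, 9]. The difficulty is that the expected update depends discontinuously on the greedy policy and need not be a contraction. Synchronous analyses avoid this by following the sign of the Bellman residual. A sampled trajectory, however, updates different pairs at different rates, and then that sign is not preserved. We show that this obstacle is real and determine when it appears.

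**Contribution.** Our results are as follows.

1. Suppose the greedy action is played with probability at most $p$. Then Q(λ) converges for all Robbins–Monro step sizes if $\gamma(1+\lambda p)<1$ (Theorem 3.2). For $\varepsilon$-greedy behaviour with two actions, it can fail whenever $\gamma(1+\lambda p)>1$ (Theorem 3.3).

2. For every $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$, and all $\gamma$ near one, Q(λ) can fail with $\varepsilon$-greedy behaviour, a fixed start distribution and a common step size (Theorem 4.1). The greedy policy is then suboptimal infinitely often. This holds for both end-of-episode and online updates.

3. With a fixed behaviour policy, a common step size and softened ties, Q(λ) converges for every $\lambda\in[0,1]$ and $\gamma<1$, from every initial table (Theorem 4.5).

**Related Work.** The closest work is by Munos et al. [7]. They prove that the expected, synchronous iteration converges for every $\lambda$ from a suitable initial table, and our results do not affect that theorem. Their Theorem 3, usually cited as the convergence proof for Watkins's Q(λ), concerns the sampled iteration. It assumes that two transition operators asymptotically commute, one built from the target policy $\pi$ and one from $\min(\pi,\mu)$, where $\mu$ is the behaviour policy. In our examples the second operator is $p$ times the first. Hence this condition, together with the usual assumptions on visits, episode lengths and step sizes, does not imply convergence from an arbitrary initial table.

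Harutyunyan et al. [3] prove a contraction for uncut traces when $\lambda<(1-\gamma)/(2\gamma)$, and their estimate also applies to cut traces. Theorem 3.2 doubles this range. Operator analyses of other trace rules appear in [5, 2].

Tsitsiklis [12] proves convergence of synchronous optimistic policy iteration, and Wang et al. [13] treat Monte Carlo control under a feed-forward assumption. Williams and Baird [16] and Bertsekas and Tsitsiklis [1, Example 5.12] show that asynchronous forms of policy iteration can cycle under a chosen update order. The example in Section 3.2 follows this tradition. In Section 4.1 the learner's own exploration produces the order. The switching rule used there is the handshake of Muller's self-timed circuits [6].

## 2 Preliminaries

We consider a finite MDP with $m$ actions per state, costs $c(s,a)$ and discount factor $\gamma\in(0,1)$. The transition probabilities $P(s'\mid s,a)$ may sum to less than one. The missing mass ends the episode, after which all values are zero. For a table $Q$ we write $V(s)=\min_aQ(s,a)$. The optimal table satisfies $Q^*=c+\gamma PV^*$. Norms are maximum norms, products of tables are entrywise, and $x^+,x^-$ denote positive and negative parts.

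**Definition 2.1 (Watkins's Q(λ)).** Before episode $k$, the learner uses the history $\mathcal F_k$ to choose a behaviour policy $\mu_k$, step sizes $\alpha_k(s,a)\ge0$, and a deterministic policy $\pi_k$ that is greedy for $Q_k$. It follows $\mu_k$ for an episode $(s_j,a_j)_{0\le j<H}$ and computes

$$
\delta_j=c(s_j,a_j)+\gamma V_k(s_{j+1})-Q_k(s_j,a_j),\qquad
\chi_j=\lambda\gamma\,\pi_k(a_j\mid s_j)\,\chi_{j-1}+\mathbf 1_{(s_j,a_j)},
$$

where $\chi_{-1}=0$. The update is

$$
Q_{k+1}=Q_k+\alpha_k\sum_{j<H}\delta_j\chi_j. \tag{1}
$$

The *online* version adds $\alpha_k\delta_j\chi_j$ immediately after step $j$, and computes temporal differences and policies from the current table. We mean (1) unless stated otherwise.

Behaviour is *$\varepsilon$-greedy* if it plays a uniform action with probability $\varepsilon$ and follows $\pi_k$ otherwise. With two actions, the greedy one has probability $p=1-\varepsilon/2$.

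We say that *ties are softened* if $\pi_k$ is replaced by $\pi_k(a\mid s)\propto\exp(-Q_k(s,a)/\tau_k)$, where $\tau_k\downarrow0$. Setting $\tau_k=0$ for the original algorithm, we have in both cases

$$
0\le\sum_a\pi_k(a\mid s)Q_k(s,a)-V_k(s)\le\iota_k:=\tau_k\log m. \tag{2}
$$

Let $d_k(s,a)$ be the expected number of visits to $(s,a)$ in episode $k$, given $\mathcal F_k$.

**Assumption 2.2.** The numbers $d_k(s,a)$ are bounded below by a positive constant, and $\mathbb E[H^2\mid\mathcal F_k]$ is bounded above by a constant. Almost surely, $\sum_k\alpha_k(s,a)=\infty$ and $\sum_k\alpha_k(s,a)^2<\infty$ for every pair.

Let $(G_k-Q_k)(s,a)$ be the expected weighted sum of temporal differences credited to one visit to $(s,a)$. The Markov property gives

$$
G_k=c+PW_k,\qquad
W_k(s)=\gamma V_k(s)+\lambda\gamma\sum_a\mu_k(a\mid s)\pi_k(a\mid s)(G_k-Q_k)(s,a). \tag{3}
$$

Therefore (1) has the form

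$$
Q_{k+1}=Q_k+\alpha_k\big(d_k(G_k-Q_k)+\xi_k\big), \tag{4}
$$

where $\mathbb E[\xi_k\mid\mathcal F_k]=0$. Since $\lambda\gamma<1$, we also have $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le C(1+\|Q_k\|^2)$.

We use the following standard stability theorem.

**Theorem 2.3 ([1, Proposition 4.7]; see also [11]).** Let $x_{k+1}=x_k+a_k(y_k-x_k+w_k)$, where $x_k,y_k$ and the nonnegative entrywise step sizes $a_k$ are adapted. Suppose that $\sum a_k=\infty$ and $\sum a_k^2<\infty$ in every entry, and that $w_k$ has conditional mean zero and conditional second moment at most $C(1+\|x_k\|^2)$. If $\|y_k\|\le\gamma\|x_k\|+C$ with $\gamma<1$, then $(x_k)$ is almost surely bounded.

The next lemma reduces both counterexamples to deterministic arguments.

**Lemma 2.4.** Fix an instance with uniformly bounded $\mathbb E[H^2\mid\mathcal F_k]$, a bound $K_0$ and a tolerance $e\in(0,1)$. There is a constant $C$ with the following property. Let $(\alpha_k)$ be a deterministic positive sequence, let $\alpha_k(s,a)\in\{0,\alpha_k\}$, and put $t_k=\sum_{j<k}\alpha_j$. With probability at least $1-C\sum_k\alpha_k^2$, there is a continuous piecewise linear path $q$ with $q(0)=Q_0$ such that, as long as $\|Q_0\|,\dots,\|Q_k\|\le K_0$:

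1. $\|q(t)-Q_k\|\le e$ on $[t_k,t_{k+1}]$, and $\|q(t_{k+1})-Q_{k+1}\|\le e$;
2. on that interval, $\dot q=d_k(G_k-Q_k)$ in the entries with nonzero step size, and $\dot q=0$ in the others.

*Proof.* Let $\Xi_k$ be the sum of the noise terms $\alpha_j\xi_j$ in (4) over $j<k$, stopped when the table first exceeds $K_0$ in norm. By Doob's inequality, $\sup_k\|\Xi_k\|\le e/2$ with the stated probability. Put $q(t_k)=Q_k-\Xi_k$ and interpolate linearly. The slope of $q$ is bounded. After enlarging $C$, the statement is vacuous unless every $\alpha_k$ is small enough that $q$ moves by at most $e/2$ per episode. ∎

Each entry of $q$ thus obeys an equation

$$
\dot q=\text{rate}\cdot(\text{target}-q),
$$

with a nonnegative rate and a target within $e$ of $G_k$. An entry cannot leave an interval that contains its target. Its distance from such an interval shrinks by at least the factor $\exp(-\int\text{rate})$. Moreover, if $\|q\|$ stays below $K_0-1$, the lemma applies for all time.

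## 3 Q(λ) with arbitrary step sizes

In this section each pair may have its own step sizes, as in the convergence theorem for Q-learning.

### 3.1 Convergence below the threshold

We bound the two signs of the error separately. Write $E_k=Q_k-Q^*$ and $F_k=G_k-Q^*$, so that $F_k=P(W_k-\gamma V^*)$. The following lemma shows that underestimates of cost disappear for every $\lambda$.

**Lemma 3.1.** Let Assumption 2.2 hold and let $\lambda\in[0,1]$, with or without softened ties. Almost surely, $(Q_k)$ is bounded, $\sum_k\alpha_k\xi_k$ converges, and

$$
\|E_k^-\|\to0,\qquad \limsup_k\|E_k^+\|\le\limsup_k\|F_k^+\|.
$$

*Proof.* By (2) and (3), $W_k(s)$ is within $\iota_k$ of

$$
\gamma\sum_a\pi_k(a\mid s)\Big[(1-\lambda\mu_k(a\mid s))Q_k(s,a)+\lambda\mu_k(a\mid s)G_k(s,a)\Big]. \tag{5}
$$

The sum is a convex combination. Hence $\|G_k\|\le\|c\|+\iota_k+\gamma\max(\|Q_k\|,\|G_k\|)$, which gives

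$$
\|G_k\|\le\gamma\|Q_k\|+\frac{\|c\|+\iota_k}{1-\gamma}.
$$

Theorem 2.3, with step sizes $\alpha_kd_k$, proves boundedness. The martingale $\sum\alpha_k\xi_k$ then has summable conditional variances, so it converges.

Adding its vanishing tail $\sum_{j\ge k}\alpha_j\xi_j$ to $E_k$ gives a sequence satisfying

$$
\bar E_{k+1}=\bar E_k+\alpha_kd_k\big(F_k+o(1)-\bar E_k\big).
$$

The step sizes tend to zero and have infinite sum. Thus, in every entry,

$$
\liminf F_k\le\liminf E_k\le\limsup E_k\le\limsup F_k. \tag{6}
$$

Since $Q^*(s,a)\ge V^*(s)$, expression (5) also gives $\|F_k^-\|\le\gamma\max(\|E_k^-\|,\|F_k^-\|)+\iota_k$. It follows that $\|F_k^-\|\le\gamma\|E_k^-\|+\iota_k/(1-\gamma)$. By (6), the finite number $\limsup\|E_k^-\|$ is at most $\gamma$ times itself, so it is zero. ∎

**Theorem 3.2.** Let Assumption 2.2 hold, and suppose that $\mu_k$ always gives the action selected by $\pi_k$ probability at most $p$. If $\gamma(1+\lambda p)<1$, then Watkins's Q(λ) converges almost surely to $Q^*$.

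*Proof.* Put $\beta=\lambda\gamma p$. We have $V_k-V^*\le\|E_k^+\|$ and $G_k-Q_k=F_k-E_k$. Equation (3) therefore gives

$$
\|F_k^+\|\le\gamma\|E_k^+\|+\beta\big(\|F_k^+\|+\|E_k^-\|\big).
$$

By Lemma 3.1,

$$
\limsup\|E_k^+\|\le\frac{\gamma}{1-\beta}\limsup\|E_k^+\|.
$$

The factor is less than one, so both parts of the error tend to zero. ∎

### 3.2 Oscillation above the threshold

The factor $\gamma/(1-\beta)$ is attained when a costly self-loop is greedy. The next theorem uses it to pass an overestimate around a ring indefinitely.

**Theorem 3.3.** Let $\varepsilon\in(0,1]$, $p=1-\varepsilon/2$ and $\gamma(1+\lambda p)>1$. There are an MDP with two actions per state, an initial table and a constant $C$ with the following property. For every positive sequence with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, there are deterministic step sizes $\alpha_k(s,a)\in\{0,\alpha_k\}$ such that $\varepsilon$-greedy Q(λ) satisfies Assumption 2.2 and fails to converge with probability at least $1-C\sum\alpha_k^2$.

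*Proof.* The states form the ring $\mathbb Z_n$, and episodes start uniformly. At state $i$, the action *move* costs $0$ and leads to $i-1$. The action *stay* costs $1$ and leads to $i$. Each transition ends the episode instead with a small probability $\zeta>0$. Choose $\zeta$ so that $\gamma'=(1-\zeta)\gamma$ and $\beta'=\gamma'\lambda p$ satisfy $\gamma'+\beta'>1$. Put

$$
g=\frac{\gamma'}{1-\beta'}>1,\qquad
\theta=\frac{\gamma'-\beta'}{1-\beta'}<1,\qquad
h=\min\Big\{\frac14,\frac{g-1}5\Big\}.
$$

Choose $n\ge3$ so that $h':=\theta h+(\beta')^{n-2}(g+h)<h$.

Let $u_i$ and $v_i$ be the entries for move and stay, and let $U_i=(1-\zeta)W(i)$. The target of $u_{i+1}$ is $U_i$, and that of $v_i$ is $1+U_i$. Solving (3) gives

$$
U_i=\begin{cases}
g+\theta(v_i-1)&\text{if stay is greedy at }i,\\
(\gamma'-\beta')u_i+\beta'U_{i-1}&\text{if move is greedy at }i.
\end{cases} \tag{7}
$$

Along the path of Lemma 2.4, these formulas hold up to $O(e)$. We take $e$ small compared with $h$ and $h-h'$.

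Say that the table is in *position $i$* if

$$
u_i\in[1+2h,g+2h],\qquad |u_j|\le h\ \ (j\ne i),\qquad |v_j-1|\le h\ \ \text{for all }j.
$$

Stay is then greedy at $i$ only. From position $i$, run three blocks of episodes. Each block updates one entry, and its step sizes sum to at least a large constant.

1. Update $u_{i+1}$. By (7), its target is within $O(e)$ of $[g-h,g+h]\subseteq[1+4h,g+h]$. It ends in $[1+2h,g+2h]$, so stay becomes greedy at $i+1$.
2. Update $u_i$. Move is greedy at the $n-2$ states $i-1,\dots,i+2$. Iterating (7) gives $|U_{i-1}|\le h'+O(e)$, so $u_i$ ends in $[-h,h]$.
3. Update $v_i$. The same calculation gives $|U_i|\le h'+O(e)$, so $v_i$ remains in $[1-h,1+h]$.

All visit rates are bounded below, so one constant suffices for every block. The table is now in position $i+1$. Start in position $0$ and repeat. Every pair receives infinite total step size, and $u_0$ alternates forever between $[-h,h]$ and $[1+2h,g+2h]$. ∎

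**Remark 3.4.** Taking $p=1$ in Theorem 3.2, and $\varepsilon$ small in Theorem 3.3, shows that the threshold over all behaviour policies is $\lambda=(1-\gamma)/\gamma$. We do not decide the case of equality.

## 4 Q(λ) with a common step size

We now let all pairs share one deterministic positive step size $\alpha_k$, and we fix the start distribution. Differences between update rates then come only from how often pairs are visited.

### 4.1 Oscillation under ε-greedy behaviour

The following theorem shows that the learner's own exploration can sustain a cycle.

**Theorem 4.1.** For every $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$ there is $\gamma_0<1$ such that the following holds for every $\gamma\in(\gamma_0,1)$. There are an MDP with two actions per state, a start distribution, an initial table and a constant $C$ such that, for all common step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$:

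1. $\varepsilon$-greedy Q(λ) satisfies Assumption 2.2;
2. with probability at least $1-C\sum\alpha_k^2$, the tables do not converge and the greedy policy is suboptimal infinitely often.

The same conclusion holds for the online version.

For example, with $\alpha_k=1/(k+k_0)$ the probability of failure tends to one as $k_0$ grows. We first describe the MDP, then compute its targets and rates, and then follow the cycle.

#### 4.1.1 The construction

Put $p=1-\varepsilon/2\in(1/2,1)$ and $b=\lambda p$. Choose $\kappa\in(0,1)$ with $\kappa^3>1-\kappa b$, and let $L=\kappa/(1-\kappa b)$. Since $\kappa^2L>1$, we can choose

$$
\ell_X<L,\qquad \ell_Y<\kappa\ell_X,\qquad 1<\ell_Z<\kappa\ell_Y,
$$

and $h\in(0,1/8)$ with $1+h<\ell_Z$. Take $\omega>0$ small enough that

$$
\begin{gathered}
\kappa(h+4\omega)\le h-2\omega,\qquad 1+h+9\omega\le\ell_Z,\qquad (1-\kappa b)(L-\ell_X-\omega)\ge2\omega,\\
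\kappa(\ell_X-2\omega)\ge\ell_Y+2\omega,\qquad \kappa(\ell_Y-2\omega)\ge\ell_Z+2\omega.
\end{gathered} \tag{8}
$$

Define

$$
B=\frac2{1-\kappa},\quad \Gamma=3(B+3),\quad t_*=\frac{\omega}{2\Gamma},\quad \eta=\frac{\omega t_*}5,\quad D=1+\frac B\omega,\quad \upsilon=\frac{\eta}{(B+3)D},
$$

and choose $J$ with $(B+3)\exp(-J/(2\Gamma))\le\omega$. None of these constants depends on $\gamma$. Define $\zeta\in(0,1)$ by

$$
(1-\zeta)(1-\gamma)=\zeta(1/\kappa-1). \tag{9}
$$

Thus $\zeta\to0$ as $\gamma\to1$, and $1-\gamma=O(\zeta)$. The remaining parameters $n,M,\rho,\sigma$ are fixed in Lemma 4.2. Unspecified costs below are zero, and unassigned transition probability ends the episode.

**The core.** There are three *registers* $X,Y,Z$ and a *layer* of states $A_1,\dots,A_n$.

- At a register, *quit* costs $B+1$ and ends the episode. The action *wait* stays with probability $1-\zeta$ and exits with probability $\zeta$. The exit from $Z$ leads to $Y$, that from $Y$ leads to $X$, and that from $X$ leads to a uniform state of the layer.
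- At $A_i$, the action *free* leads to $Z$. The action *toll* costs $1$ and leads to $X$.

Write $x,y,z$ for the wait entries, or $q_R$ for that of a general register $R$. Write $u_i,v_i$ for the free and toll entries. At $Q^*$ we have $x=y=z=u_i=0$ and $v_i=1$, so toll is suboptimal.

The intended cycle starts from $x\approx L$ and $y\approx z\approx0$:

| Part updated | Effect |
|---|---|
| $Y$ and the layer | $y\approx\kappa L$ and $u_i\approx0$ |
| $X$ | $x\approx0$ |
| $Z$ | $z\approx\kappa^2L>1$ |
| $Y$ and the layer | $y\approx0$, $u_i>1$ and $v_i\approx1$, so toll is greedy |
| $X$ | $x$ approaches the solution $L$ of $x=\kappa(1+bx)$ |
| $Z$ | $z\approx0$ |

The term $bx$ comes from the trace and compensates for discounting. The rest of the MDP makes the learner visit the core in this order.

**Gates.** A gate tests an inequality $q_R\le\theta$ or $q_R\ge\theta$. It is a state with actions *go* and *stop*, and go leads with probability $1/2$ to a second state called its *outlet*. One of the two actions is the *probe*, which leads to $R$ with probability $\sigma$. The other costs $\sigma\theta$. For the test $q_R\le\theta$ the probe is go, and for $q_R\ge\theta$ it is stop. At the outlet, *halt* ends the episode, while *enter* costs $1$ and leads onward.

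**Corridors.** The *source* of $X$ is $Z$, that of $Y$ is $X$, and that of $Z$ is $Y$. Write $R^-$ for the source of $R$, and $R^+$ for the register whose source is $R$. The *depth* of $R$ in the *low zone* is $h-q_R$. Its depth in the *high zone* is $q_R-\ell_R$.

For each register $R$ and each zone $\Lambda$, with opposite zone $\Lambda'$, a corridor leading to $R$ tests that

$$
R^-\text{ has depth at least }-\omega\text{ in }\Lambda,
\qquad
R^+\text{ has depth at least }0\text{ in }\Lambda'. \tag{10}
$$

It consists of $M$ gates for each test, joined in series through their outlets. Two further corridors have the same tests as those of $Y$ and lead to a uniform state of the layer. Episodes start at the first gate of a uniformly chosen corridor.

A corridor is *open* if go is greedy at all its gates. It is *closed* if stop is greedy at all $M$ gates of one test. The *flow* into a state is the expected number of arrivals from other states per episode, divided by $\rho$. The last enter action of a corridor reaches the core with a probability chosen so that an open corridor supplies flow $1/(K\zeta)$ to its register, or total flow $I=nJ/(1-p)$ to the layer. Here

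$$
K=\frac{p}{\kappa\,(1-\gamma b(1-\zeta))\,(1-p(1-\zeta))}\in\Big[p,\frac1{\kappa(1-p)^2}\Big].
$$

These probabilities are computed with halt greedy at every outlet. They are at most one when $\rho$ is small.

**Initial table.** Set $x=\ell_X+3\eta$, $y=0$ and $z=h+\eta$. Each probe of $R$ starts at $\sigma q_R$. Every other entry starts at its cost.

Every action has probability at least $1-p$. Hence all pairs have visit probabilities bounded below, and episode lengths have a geometric tail, uniformly over the greedy choices. This proves part 1 of Theorem 4.1.

#### 4.1.2 Targets and rates

We work on the event of Lemma 2.4, with $K_0=B+5$. We multiply its time variable by $\rho$, so that rates are measured in the same units as flows. From now on $x,y,z,u_i,v_i$ denote entries of the path $q$.

**Lemma 4.2.** For $\gamma$ close enough to one, the parameters and the tolerance $e$ can be chosen so that the following hold at all times.

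1. The entries $x,y,z,u_i,v_i$ obey rate-and-target equations whose targets are, respectively, within $e_0=(1-\kappa)\omega/6$ of
$$
\frac\kappa n\sum_iw_i,\qquad \kappa x,\qquad \kappa y,\qquad z,\qquad 1+x.
$$
Here
$$
w_i=(1-b)\min(u_i,v_i)+b\cdot\begin{cases}z&\text{if free is greedy at }A_i,\\1+x&\text{if toll is greedy at }A_i.\end{cases}
$$
These entries and their targets lie in $[-1,B+2]$. Moreover $x,y,z\le B$ and $v_i\ge1-\omega/2$.

2. A register has rate at most $3$, and hence speed at most $\Gamma$. Its rate is at least $1$ if one of its corridors is open, and at most $\upsilon$ if both are closed. The layer entries have rate at least $J$ if one of their corridors is open, and at most $\upsilon$ if both are closed.

3. A corridor is open if both its tests hold with margin at least $\eta$. It is closed if one of them fails by at least $\eta$.

*Proof.* We argue up to the first time that one of the stated bounds is violated, or that wait or halt ceases to be greedy. The estimates below show that there is no such time. Until then, the quit, halt and non-probe gate entries are exactly constant, because every temporal difference credited to them is zero. Also $W=0$ at every outlet.

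*Targets.* For a register with table entry $Q$, let $W_{\rm exit}$ be the mean of $W$ at the destination of its exit. Equation (3) reads

$$
G=(1-\zeta)\big(\gamma Q+\gamma b(G-Q)\big)+\zeta W_{\rm exit}.
$$

Using (9), we obtain

$$
G-Q=\frac{\zeta}{\kappa(1-\gamma b(1-\zeta))}\,(\kappa W_{\rm exit}-Q). \tag{11}
$$

We take $\kappa W_{\rm exit}$ as the register's target and absorb the prefactor into its rate.

Since $\gamma b\le p<1$, equation (3) bounds $W$ on the core by a constant independent of $\gamma$. Thus (11) gives $W(R)=q_R+O(\zeta+e)$, and then $W(A_i)=w_i+O(\zeta+e)$. This proves the target formulas for small $\zeta$ and $e$.

Put $e_1=2e_0/(1-\kappa)$. The formulas preserve the box

$$
x,y,z\in[-e_1,B],\qquad u_i\in[-e_1-e_0,B+1],\qquad v_i\in[1-e_1-e_0,B+2].
$$

Indeed, in this box $w_i\in[-e_1-e_0,B+1]$, and we have $\kappa(B+1)+e_0\le B$ and $\kappa(e_1+e_0)+e_0\le e_1$. Since $e_1+e_0\le\omega/2$, part 1 follows. In particular, wait remains greedy.

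*Rates.* An arrival at a register produces $p/(1-p(1-\zeta))$ waits on average. By (11), its rate is $K\zeta$ times its incoming flow. Each action in the layer receives at least a fraction $(1-p)/n$ of the layer's flow. This proves the lower bounds in part 2.

A corridor never supplies more than its open flow. A closed corridor supplies at most $((1-p)/p)^M$ times that flow. Choose $M$ so that closed corridors contribute at most $\upsilon/2$ to any core rate.

We next bound the other flows. We will choose $\sigma$ so that the probes have total flow at most $1$. An arrival at a register leads to an exit with probability at most $\zeta/(1-p)$, and each exit produces one further register arrival. The total flow $f$ into registers therefore satisfies

$$
f\le\frac6{K\zeta}+2I+1+\frac{\zeta f}{1-p}.
$$

When $\zeta\le(1-p)/2$ and $\zeta I\le1$, it follows that the total exit flow is at most a constant $C_1$ depending only on $p$. The additional rate is then at most $C_1/n$ for a layer entry, and at most $K\zeta(C_1+2I+1)$ for a register. Choose $n$ large, and then $\gamma$ close enough to one, so that both are at most $\upsilon/2$. This proves part 2.

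*Gates.* Each probe has a visit probability bounded below in terms of $p$ and $M$. Choose $\rho$ small enough that every probe has rate at least $4\Gamma/\eta$. Then choose $\sigma\le\min\{1/2,\rho/(2M)\}$, which gives the required bound on probe flow.

The target of a probe of $R$ is within $e$ of $\sigma W(R)$. For small $\zeta$ and $e$, it is therefore within $\sigma\eta/4$ of $\sigma q_R$. Since $q_R$ has speed at most $\Gamma$, the probe stays within $\sigma\eta/2$ of $\sigma q_R$. Taking $e<\sigma\eta/4$ proves part 3.

Finally, $W=O(\sigma)$ at gates. For small $\sigma$, every enter action has target in $[1/2,B+3]$, so it stays in that interval and halt remains greedy. The path has norm at most $B+3$, so Lemma 2.4 applies for all time. ∎

#### 4.1.3 Cycle analysis

We say that the layer is *set low* if $u_i\le h+4\omega$ for every $i$. It is *set high* if $u_i\ge\ell_Z-4\omega$ and $v_i\le1+h+4\omega$ for every $i$. By (8) and Lemma 4.2, free is greedy throughout a layer that is set low, and toll is greedy throughout a layer that is set high.

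The following lemma shows that a register follows its source into either zone.

**Lemma 4.3.** Suppose that $R^-$ has depth at least $-2\omega$ in a zone. If $R=X$, suppose also that the layer is set to that zone. Whenever the depth of $R$ in the zone is at most $\omega/2$, it increases at speed at least $\omega$ times the rate of $R$.

*Proof.* Except when $R=X$ and the zone is high, (8) and Lemma 4.2 show that the target has depth at least $2\omega-e_0\ge3\omega/2$. In the remaining case toll is greedy, so $w_i\ge1+bx-\omega/2$. The target then exceeds $x$ by at least

$$
(1-\kappa b)(L-x)-\omega/2-e_0\ge\omega. \qquad ∎
$$

We say that an *$R$-phase starts* at time $T$ if, for some zone $\Lambda$ with opposite $\Lambda'$:

- $R^+$ has depth $-\eta$ in $\Lambda$;
- $R$ has depth at least $0$ in $\Lambda$;
- $R^-$ has depth at least $3\eta$ in $\Lambda'$.

The phase ends when $R$ first has depth $-\eta$ in $\Lambda'$. The initial table starts a $Y$-phase with $\Lambda$ low.

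**Lemma 4.4.** The path runs through phases in the order $Y,X,Z,Y,X,Z,\dots$, with $\Lambda$ alternating between the zones. Each phase lasts between $t_*$ and $D$. At the end of a $Y$-phase, the layer is set to the zone occupied by $Z$, and it remains so during the next two phases.

*Proof.* We use induction over phases. Within a phase we argue up to the first violation of the asserted bounds, and for at most time $D$. An entry whose corridors are closed has speed at most $(B+3)\upsilon$. It therefore moves by at most $\eta$ during the closed periods of one phase.

The layer assertion supplies the extra hypothesis of Lemma 4.3 when $X$ is $R$ or $R^+$. In a $Y$-phase we have $X=R^-$, so that hypothesis is not needed.

*The source $R^-$ stays in place.* One of its corridors requires $R$ to have depth at least $0$ in $\Lambda'$. This fails by at least $\eta$ until the phase ends. The other requires $R^+$ to be near $\Lambda'$, whereas $R^+$ stays near $\Lambda$, as shown next. Both corridors are closed, so $R^-$ keeps depth at least $2\eta$ in $\Lambda'$.

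*The register $R^+$ finishes its move.* During $[T,T+t_*]$, the depth of $R$ in $\Lambda$ is at least $-\Gamma t_*=-\omega/2$. A corridor of $R^+$ is therefore open. By Lemma 4.3, its depth at time $T+t_*$ is at least

$$
\min\{\omega/2,\ \omega t_*-\eta\}=4\eta.
$$

Afterwards, whenever $R$ has depth at least $-2\omega$ in $\Lambda$, Lemma 4.3 prevents the depth of $R^+$ from decreasing at levels below $\omega/2$. At all other times both corridors of $R^+$ are closed: one fails its test on $R$, and the other fails its test on $R^-$. Hence $R^+$ keeps depth at least $3\eta$.

*The register $R$ changes zone.* From time $T+t_*$, a corridor of $R$ is open. Its depth in $\Lambda'$ is then at least $-B$, and Lemma 4.3 increases it at speed at least $\omega$. The phase ends before time $T+D$. At that moment the three depth bounds are those required to start an $R^-$-phase, with the zones exchanged.

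*The layer is set and then held.* In a $Y$-phase, the layer has an open corridor from time $T+t_*$ until the end. This period lasts at least $1/(2\Gamma)$, because $y$ must still travel a distance of at least $1/2$.

If $Z$ is low, the target of each $u_i$ is at most $h+\omega$. If $Z$ is high, then $X$ is low, so the target of $u_i$ is at least $\ell_Z-\omega$ and that of $v_i$ is at most $1+h+\omega$. By the choice of $J$, the inequalities defining the setting hold at the end of the phase with $2\omega$ in place of $4\omega$.

In the following $X$-phase, $Z$ stays in its zone. The layer corridors are closed unless $X$ still has depth at least $-2\omega$ in its old zone. When it does, the targets satisfy the defining inequalities with $3\omega$. In the subsequent $Z$-phase we have $Y=R^-$, so the layer corridors are closed throughout. The closed periods of these two phases contribute at most $2\eta\le\omega$. The setting is therefore preserved. ∎

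*Proof of Theorem 4.1.* Since $\sum\alpha_k=\infty$, the path runs for infinite time. By Lemma 4.4, $x\le h$ and $x\ge\ell_X>1$ both occur at arbitrarily late times. The tables remain within $e$ of the path, so they do not converge. The layer is set high infinitely often, and the suboptimal action toll is then greedy. This proves the theorem for (1).

For the online version, consider an episode that starts with $\|Q_k\|\le K_0$. Traces are bounded by $1/(1-\lambda\gamma)$, so the table moves within the episode by at most

$$
\Delta_k=C\alpha_kH\exp(C\alpha_kH).
$$

The total update differs by at most $C\alpha_kH\Delta_k$ from (1), evaluated with $Q_k$ and with the greedy designations actually used. We may assume that all $\alpha_k$ are small. The uniform geometric tail of $H$ then gives $\mathbb E\Delta_k^2=O(\alpha_k^2)$ and $\mathbb E[\alpha_kH\Delta_k]=O(\alpha_k^2)$.

Modify the algorithm so that, if the table moves by more than $e$ within an episode, it designates greedy actions using $Q_k$ for the rest of that episode. By Markov's inequality, except with probability $O(\sum\alpha_k^2)$, the modification is never used and the second-order differences sum to at most $e$. We add these differences to $\Xi_k$ in Lemma 2.4, which at most doubles its tolerance.

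In the modified algorithm, a designated action may depend on the history within the episode, but it is always within $2e$ of minimal for $Q_k$. Conditionally on the history at each visit, (3) holds up to $O(e)$, with later targets replaced by their conditional expectations. The mean update still has the form (4), where $G_k$ is the visit-weighted average of the conditional targets.

Designations at registers and outlets are unambiguous. Every bound we used on $w_i$, on gate values and on flows holds for either choice at a near-tie, and is preserved by averaging. After reducing $e$, Lemmas 4.2–4.4 therefore apply, with each $w_i$ replaced by an average of its admissible values. ∎

### 4.2 Convergence under a fixed behaviour policy

The preceding example relies on visit frequencies that change with the table. When these frequencies are fixed, the contribution of the traces is proportional to the increment of a smoothed value function, so it cancels over time. The next theorem uses this cancellation in place of a contraction.

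**Theorem 4.5.** Let the behaviour policy $\mu$ and the start distribution be fixed, let the step size be common, and let Assumption 2.2 hold. Soften ties with deterministic temperatures $\tau_k\downarrow0$ such that $\sum\alpha_k^2/\tau_k<\infty$. Then $Q_k\to Q^*$ almost surely, for every $\lambda\in[0,1]$, every $\gamma\in(0,1)$ and every initial table.

Such temperatures always exist. One choice is $\tau_k=(\sum_{j\ge k}\alpha_j^2)^{1/2}$.

*Proof.* The visit counts have the form $d(s,a)=d(s)\mu(a\mid s)$ and do not depend on $k$. Define

$$
\nu_k(s)=\sum_a\mu(a\mid s)\pi_k(a\mid s)(G_k-Q_k)(s,a),\qquad
\widetilde V_k(s)=-\tau_k\log\sum_a\exp(-Q_k(s,a)/\tau_k).
$$

The soft minimum has gradient $\pi_k(\cdot\mid s)$, and its Taylor remainder is at most $\|Q_{k+1}-Q_k\|^2/\tau_k$. Its derivative in the temperature is at most $\log m$ in absolute value. Hence (4) gives

$$
\widetilde V_{k+1}(s)-\widetilde V_k(s)=\alpha_kd(s)\nu_k(s)+r_k(s), \tag{12}
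$$

where $\sum_kr_k(s)$ converges almost surely. Indeed, the tables are bounded by Lemma 3.1. The martingale part of $r_k$ therefore has summable conditional variances, and the Taylor remainders have summable conditional means. The temperature terms are bounded by a telescoping series.

Now set

$$
\Psi_k(s,a)=\frac{E_k(s,a)}{d(s,a)}-\lambda\gamma\sum_{s'}P(s'\mid s,a)\frac{\widetilde V_k(s')-V^*(s')}{d(s')}.
$$

By (3), $G_k-Q_k=c+\gamma PV_k-Q_k+\lambda\gamma P\nu_k$. Combining (4) with (12) cancels the last term:

$$
\Psi_{k+1}-\Psi_k=\alpha_k(c+\gamma PV_k-Q_k)+r_k',
$$

where $\sum r_k'$ converges.

Let $P_*$ be the transition matrix on state-action pairs under an optimal policy. Then $c+\gamma PV_k-Q_k\le-(\mathrm{Id}-\gamma P_*)E_k$. The matrix $(\mathrm{Id}-\gamma P_*)^{-1}$ is nonnegative. Thus $\Phi_k=\mathbf 1^\top(\mathrm{Id}-\gamma P_*)^{-1}\Psi_k$ satisfies

$$
\Phi_{k+1}-\Phi_k\le-\alpha_k\mathbf 1^\top E_k+r_k'', \tag{13}
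$$

where $\sum r_k''$ converges. Since $\|\widetilde V_k-V_k\|\le\tau_k\log m$, we have $\Phi_k=\Phi(E_k)+o(1)$ for a fixed continuous function $\Phi$ with $\Phi(0)=0$.

Fix a sample path on which these statements and Lemma 3.1 hold. Suppose that $\|E_{k_j}\|\ge a>0$ along a subsequence. Interpolate $E_k$ linearly at the times $t_k=\sum_{i<k}\alpha_i$, and shift time by $t_{k_j}$. By (4), each shifted path is a uniformly Lipschitz path plus an error that vanishes on bounded intervals. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz path $E(t)$, $t\in\mathbb R$, with $\|E(0)\|\ge a$.

Lemma 3.1 gives $E(t)\ge0$, and (13) gives

$$
\int_{t}^{t'}\mathbf 1^\top E(w)\,dw\le\Phi(E(t))-\Phi(E(t'))\qquad(t<t').
$$

The right side is bounded, so $E$ is integrable. Being Lipschitz, it tends to zero at both ends of the line. Letting $t\to-\infty$ and $t'\to\infty$ shows that its integral is zero. Hence $E\equiv0$, a contradiction. ∎

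**Remark 4.6.** Softening is used to obtain (12). For a hard minimum, repeated crossings of a tie can leave a first-order remainder. We do not know whether Theorem 4.5 holds without softening, or whether Theorem 4.1 extends all the way to the threshold of Section 3.
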